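# Optimal Inducing Points and Clustering in Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse variational inference replaces a Gaussian process posterior on $N$ observations by an approximation built on $M$ inducing points. For Matérn kernels, the bounds of Burt, Rasmussen and van der Wilk on the required $M$ differ by a polynomial factor. We close this gap. For smoothness $\nu$, noisy labels and *every* set of inputs, we bound the Kullback–Leibler divergence to the posterior from below by the cost of clustering the inputs with distances raised to the power $2\nu$. The bound holds even if the inducing points are globally optimized after the labels are seen. For non-integer $\nu$ and labels drawn from the model, an explicit construction matches it up to constant factors in $M$ and in the divergence. For random inputs in a $D$-dimensional cube and any $\nu>0$, the optimal divergence has order $NM^{-2\nu/D}$. We also determine (i) the sharp rates for the most and least favourable labels, (ii) the sharp rate for general inducing variables, and (iii) a lower bound for arbitrary kernels that is tight up to a logarithmic factor in $M$.

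## 1 Introduction

Exact Gaussian process (GP) regression takes cubic time in the number of observations $N$. Sparse variational inference [1, 2] reduces this to $O(NM^2)$ by using $M$ inducing points. Its value therefore depends on how fast $M$ must grow for the approximation to stay accurate. The natural measure of accuracy is the Kullback–Leibler (KL) divergence to the posterior, which is also the error in the log marginal likelihood.

Burt, Rasmussen and van der Wilk [3, 4] posed this question and answered it for the squared exponential kernel with Gaussian inputs. For a Matérn kernel of smoothness $\nu$ in dimension $D$, their lower bound on $M$ has exponent $\frac{2\nu D}{(2\nu+5D)(2\nu+D)}$, up to an arbitrarily small loss. Their upper bound from determinantal sampling has exponent $\frac{2D}{2\nu-D}$, and ridge leverage score sampling gives $\frac{2D}{2\nu+D}$ up to logarithms. For $\nu=3/2$ and $D=1$, this leaves the range from $N^{3/32}$ to $N^{1/2}$.

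A sharp lower bound must account for the fact that inducing points are usually optimized on the labels. Eigenvalues alone do not suffice. General inducing variables attain the eigenvalue bound, and we show that inducing points cannot.

We instead use the geometry of the inputs. The posterior mean responds slightly to the noise in every region that contains data. The approximation cannot reproduce this response in a region without an inducing point, and optimization only decides which regions are missed. The total loss is a clustering cost.

**Contribution** We characterize the optimal KL divergence by this clustering cost, without assumptions on the inputs (Theorem 1). For random inputs and $\nu>D/2$, the divergence can be driven to zero if and only if $M/N^{D/(2\nu)}\to\infty$. For $\nu\le D/2$, linearly many points are necessary (Corollary 1). The obstruction also holds in total variation, and for every approximation with a sparse mean (Corollary 2). Since the bounds of [4] concern different classes of labels and inducing variables, we determine the sharp exponent for each class (Theorem 2 and Table 1). Finally, for any kernel, choosing inducing points among the inputs with knowledge of the labels saves at most a logarithmic factor (Theorem 3).

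**Table 1:** *Sharp thresholds for $\nu>D/2$ and i.i.d. inputs whose density on $[0,1]^D$ is bounded above and below.* The optimal KL divergence tends to zero if and only if $M/N^{\gamma}\to\infty$.

| Inducing variables | Labels | Exponent $\gamma$ | $\nu=\frac32$, $D=1$ | Reference |
|---|---|---|---|---|
| General | Any | $\frac{2D}{4\nu+D}$ | $2/7$ | Theorem 2(i) |
| Points | Most favourable | $\frac{2D(\nu+D)}{(2\nu+D)^2}$ | $5/16$ | Theorem 2(ii) |
| Points | Drawn from the model | $\frac{D}{2\nu}$ | $1/3$ | Corollary 1 |
| Points | Least favourable, $\lVert y\rVert^2\le N$ | $\frac{2D}{2\nu+D}$ | $1/2$ | Theorem 2(iii) |

## 2 Sparse Variational Gaussian Process Inference

We are given inputs $X=(x_1,\dots,x_N)$ in $\mathbb R^D$, possibly with repetitions, and labels $y\in\mathbb R^N$.

**Gaussian Processes** The model is $f\sim\mathcal{GP}(0,k)$ and $y\mid f\sim\mathcal N(f(X),I)$. Any fixed noise variance reduces to this case by rescaling. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $K=k(X,X)$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, extended by zeros. The posterior $p$ has mean
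$$\mu=k(\cdot,X)\alpha,\qquad \alpha=(I+K)^{-1}y.$$
We write $m_1=\#\{j:\lambda_j>1\}$ and $d_{\rm eff}=\operatorname{tr}K(I+K)^{-1}$. Note that $m_1\le 2d_{\rm eff}$.

**Inducing Variables** Each $v\in\mathcal H$ defines a Gaussian variable $\langle f,v\rangle$, by extending $k(\cdot,x)\mapsto f(x)$ linearly and isometrically. A set of $M$ inducing variables corresponds to a subspace $V\subset\mathcal H$ of dimension at most $M$. Inducing points $Z\subset\mathbb R^D$ give $V_Z=\operatorname{span}\{k(\cdot,z):z\in Z\}$, whose orthogonal complement consists of the functions vanishing on $Z$.

Let $P$ be the orthogonal projection onto $V$, and put
$$Q_{ij}=\langle Pk(\cdot,x_i),Pk(\cdot,x_j)\rangle_{\mathcal H},\qquad R=K-Q\succeq0.$$
The variational posterior $q_V$ minimizes $\mathrm{KL}(q\,\|\,p)$ among the processes that agree with the prior conditionally on the inducing variables. We denote the minimum by $\mathrm{KL}(V)$, or by $\mathrm{KL}(Z)$ if $V=V_Z$.

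**Mean and Covariance Error** Let $\psi(t)=t-\log(1+t)$. The collapsed evidence lower bound [1, 5] gives
$$2\,\mathrm{KL}(V)=\underbrace{y^\top\big[(I+Q)^{-1}-(I+K)^{-1}\big]y}_{\Delta_{\rm mean}}+\underbrace{\operatorname{tr}\psi(K)-\operatorname{tr}\psi(Q)}_{\Delta_{\rm cov}}.\tag{1}$$
Both terms are nonnegative, and $\Delta_{\rm mean}\ge\operatorname{dist}_{\mathcal H}(\mu,V)^2$ (Lemma S1).

**Kernels and Labels** Except in Theorem 3, we assume that
$$\|h\|_{\mathcal H}^2\asymp\int_{\mathbb R^D}|\hat h(\omega)|^2(1+|\omega|^2)^{s}\,d\omega,\qquad s=\nu+D/2,\quad \nu>0.$$
This holds for Matérn kernels with any fixed lengthscales [6]. We use two conditions on the labels, both understood conditionally on $X$.

- The labels are *noisy* if $y=g+\xi$, where $\xi\sim\mathcal N(0,\sigma_0^2I)$ with $\sigma_0>0$, and $g$ is any random vector independent of $\xi$.
- The labels are *compatible* if $\mathbb E[yy^\top]\preceq\beta(I+K)$ for a constant $\beta$.

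Labels drawn from the model satisfy both. So do observations of a fixed function in $\mathcal H$ with Gaussian noise.

Positive constants $c,C$ may change from line to line. They depend only on $k$, $D$, $\sigma_0$, $\beta$ and any stated bounds on the input distribution. They never depend on $N$ or $M$.

### 2.1 Connection to Clustering

For a finite set of centres $Z_0\subset\mathbb R^D$ and $m\ge0$, define
$$\operatorname{cost}(Z_0)=\sum_{i=1}^N\min\{1,\operatorname{dist}(x_i,Z_0)\}^{2\nu},\qquad \mathcal C(m)=\inf_{|Z_0|\le m}\operatorname{cost}(Z_0).$$
Apart from the truncation, this is the $k$-median objective for $\nu=1/2$ and the $k$-means objective for $\nu=1$.

We turn centres into inducing points by attaching a small stencil to each:
$$Z=\big\{z+\delta\gamma:\ z\in Z_0,\ \gamma\in\mathbb N_0^D,\ \|\gamma\|_1\le\lfloor\nu\rfloor\big\},\qquad \delta^{2\nu}=\operatorname{cost}(Z_0)/N.\tag{2}$$
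This uses at most $\binom{\lfloor\nu\rfloor+D}{D}$ points per centre. It requires neither labels nor kernel evaluations. For $\nu<1$ the inducing points are the centres themselves.

### 2.2 Related Work

The closest work is that of Burt et al. [3, 4]. We use their trace and operator norm upper bounds and their eigenvalue lower bound, restated in Lemma S1. Our upper bounds on the cube combine such inequalities with standard scattered data estimates [6, 7]. The main new ingredients are the lower bounds that hold uniformly over all inducing points.

The Hilbert space view of the method appears in [8], and the optimality of spectral covariance updates in [9]. A recent preprint [10] also distinguishes the budgets of the covariance, of linear inducing variables and of inducing points, and certifies them on given instances. We make no claim to this distinction. Optimal posterior contraction is a weaker requirement than a small KL divergence, and about $N^{D/(2\nu+D)}$ inducing variables suffice for it [11].

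Clustering objectives have been used to bound Nyström errors from above [12, 13], and related distortion functionals characterize worst-case errors in Sobolev spaces [14]. Disjointly supported bumps are a classical tool for lower bounds [15]. To adapt them to arbitrary inputs, we use the radii of Mettu and Plaxton [16], whose sum was related to the facility location cost by Bădoiu et al. [17].

## 3 Theoretical Analysis

We will establish that

(a) *the clustering cost governs the optimal divergence* on every set of inputs (Theorem 1), and

(b) *the exponents in Table 1 are sharp* (Corollary 1 and Theorem 2).

We then consider arbitrary kernels.

### 3.1 Approximation of the Posterior Mean

The central step is to show that no combination of $M$ kernel translates is close to the posterior mean.

**Proposition 1 (Lower Bound for the Posterior Mean).** *Let the labels be noisy and let $m\ge\max\{1,M,m_1\}$. With probability at least $1-e^{-m}$,*
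$$\inf_{|Z|\le M}\operatorname{dist}_{\mathcal H}(\mu,V_Z)^2\ \ge\ c\,\mathcal C(C_2m),$$
*where $c$ and $C_2$ do not depend on $X$.*

*Proof.* See Section S2.1. ∎

The infimum is taken after the labels are drawn. The bound therefore covers every procedure for choosing $Z$, including global maximization of the evidence lower bound.

### 3.2 Clustering Cost as Optimal Divergence

If $M$ is much smaller than $m_1$, the covariance error supplies what Proposition 1 misses. Together they give a bound for every $M$.

**Theorem 1 (Clustering Cost as Optimal Divergence).** *Let $X$ be any inputs in $\mathbb R^D$. The following hold with constants that do not depend on $X$.*

*(i) If the labels are noisy and $M\ge1$, then with probability at least $1-e^{-M}$,*
$$\boxed{\ \inf_{|Z|\le M}\mathrm{KL}(Z)\ \ge\ c\,\mathcal C(CM).\ }$$

*(ii) If the labels are compatible and $\nu\notin\mathbb N$, then for any fixed centres $Z_0$ the inducing points (2) satisfy*
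$$\mathbb E\,\mathrm{KL}(Z)\le C\operatorname{cost}(Z_0).$$

*Proof.* See Section S2.2. ∎

In particular, $M$ points chosen without the labels achieve an expected divergence of at most $C\,\mathcal C(cM)$. Under the conditions of both parts, any constant-factor clustering algorithm yields inducing points that are optimal up to constant factors in their number and in the divergence.

The result adapts to the geometry of the data. If $\mathcal C(m)\asymp Nm^{-2\nu/D_0}$ for some intrinsic dimension $D_0$, the divergence has that order as well.

### 3.3 The Number of Inducing Points for Random Inputs

From now on, let
$$a=1+\frac{2\nu}{D},\qquad d_N=N^{1/a},\qquad \tau=NM^{-a}.$$
For evenly spread inputs, $d_N$ is the order of $d_{\rm eff}$ and $\tau$ is the order of $\lambda_M$.

**Corollary 1 (Sharp Number of Inducing Points).** *Let $\nu>0$, let the inputs be i.i.d. with a bounded density on $[0,1]^D$, and let $1\le M\le cN$. If the labels are noisy, then with probability at least $1-e^{-M}-e^{-N/16}$,*
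$$\inf_{|Z|\le M}\mathrm{KL}(Z)\ge cNM^{-2\nu/D}.$$
*If the labels are compatible, a fixed set of at most $M$ points has $\mathbb E\,\mathrm{KL}(Z)\le CNM^{-2\nu/D}$.*

*Proof.* See Section S2.3. ∎

For $\nu>D/2$ this gives the threshold $N^{D/(2\nu)}$. For $\nu\le D/2$, no sublinear number of points makes the divergence vanish. This includes the Matérn-$\frac32$ kernel in three or more dimensions.

The failure below the threshold extends to other approximations and to total variation.

**Corollary 2 (Sparse Means and Total Variation).** *In the setting of Corollary 1, let the labels be noisy and $N\ge C$. Put $\eta^2=c\min\{NM^{-2\nu/D},d_N\}$. With probability at least $1-e^{-d_N}-e^{-N/16}$, the following hold for all $|Z|\le M$.*

*(i) Every process $q$ whose mean function lies in $V_Z$ has $\mathrm{KL}(q\,\|\,p)\ge\eta^2/2$.*

*(ii) The total variation distance between $q_{V_Z}$ and $p$ is at least $1-2e^{-\eta^2/8}$.*

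*Proof.* See Section S2.3. ∎

Part (i) places no restriction on the covariance. It applies to the predictive means of subset of data, subset of regressors, DTC and FITC [18].

### 3.4 Other Labels and Other Inducing Variables

Fix a constant $A$. We call inputs in $[0,1]^D$ *regular up to resolution $\bar M$* if every closed axis-parallel subcube of volume $v\ge1/\bar M$ contains between $Nv/A$ and $ANv$ inputs. I.i.d. inputs with a density bounded above and below are regular up to $\bar M=cN/\log N$ with probability tending to one. This follows from Chernoff's bound on the cells of a fine grid.

**Theorem 2 (Sharp Rates for Regular Inputs).** *Let the inputs be regular up to resolution $\bar M$, let $M\ge1$, and suppose that $\max\{M,d_N\}\le c\bar M$. Then*

$$\text{(i)}\quad\inf_{\dim V\le M}\mathrm{KL}(V)\asymp M\min\{\tau,\tau^2\}\quad\text{for every }y,$$

$$\text{(ii)}\quad\inf_{y}\ \inf_{|Z|\le M}\mathrm{KL}(Z)\asymp\min\{M,d_N\}\,\tau,$$

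$$\text{(iii)}\quad\sup_{\|y\|^2\le N}\ \inf_{|Z|\le M}\mathrm{KL}(Z)\asymp N\min\{1,\tau\}.$$

*Proof.* See Section S2.4. ∎

Parts (i) and (ii) separate inducing points from general inducing variables by a polynomial factor, whatever the labels. Part (ii) is the rate of the covariance error alone. Comparison with Corollary 1 shows that, for $\nu>D/2$, the mean needs polynomially more points than the covariance. This supports the use of separate bases for the two [19]. Part (iii) shows that the exponent $2D/(2\nu+D)$ cannot be improved if only $\|y\|^2=O(N)$ is assumed.

### 3.5 Arbitrary Kernels

Let $\Lambda(m)=\sum_{j>m}\lambda_j$. For any kernel, some subset of at most $2m$ inputs has $\operatorname{tr}R\le2\Lambda(m)$ [20]. By Lemma S1, this subset has expected divergence at most $(1+\beta)\Lambda(m)$ for compatible labels. Selection based on the labels cannot do much better.

**Theorem 3 (Selection Among the Inputs).** *Let $k$ be any kernel, let the labels be noisy, and let $1\le M\le N$. With probability at least $1-e^{-M}$,*
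$$\min_{Z\subseteq X,\ |Z|\le M}\mathrm{KL}(Z)\ge c\,\Lambda\big(5\lceil M\log(eN/M)\rceil\big),$$
*where $c$ depends only on $\sigma_0$.*

*Proof.* See Section S2.5. ∎

## 4 Conclusion

For Matérn kernels, the number of inducing points needed for an accurate posterior is determined by how well the inputs can be clustered. Optimizing the points on noisy labels changes only constants. On the cube, this closes the gap between the known upper and lower bounds.

The analysis assumes a Gaussian likelihood and fixed hyperparameters, and its constants depend on the dimension. For integer $\nu$, our lower bound holds for all inputs, but we prove a matching upper bound only in the settings of Corollary 1 and Theorem 2.

---

# Supplementary Material

Section S1 collects the tools, and Section S2 proves the results of the main text. Let $\Phi:\mathcal H\to\mathbb R^N$ be the evaluation map $\Phi h=h(X)$, and put $T=\Phi^*\Phi$. Then
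$$K=\Phi\Phi^*,\qquad R=\Phi(I-P)\Phi^*,\qquad \mu=\Phi^*\alpha.$$
We write $\|h\|_*^2=\langle h,(I+T)h\rangle_{\mathcal H}=\|h\|_{\mathcal H}^2+\|h(X)\|^2$. With suprema over the unit ball of $V^\perp$,
$$R_{ii}=\sup h(x_i)^2,\qquad \|R\|=\sup\|h(X)\|^2.\tag{S1}$$

## S1 Auxiliary Results

### S1.1 Properties of the Divergence

The two lemmas in this subsection hold for every kernel.

**Lemma S1 (Basic Bounds).** *Let $\dim V\le M$.*

*(i) $\Delta_{\rm mean}=\min_{v\in V}\|\mu-v\|_*^2\ge\operatorname{dist}_{\mathcal H}(\mu,V)^2=\alpha^\top R\alpha$.*

*(ii) $\Delta_{\rm mean}\le\|y\|^2\min\{1,\|R\|\}$. For compatible labels and fixed $V$, also $\mathbb E\Delta_{\rm mean}\le\beta\operatorname{tr}R$.*

*(iii) $\sum_{j>M}\psi(\lambda_j)\le\Delta_{\rm cov}\le\min\{\operatorname{tr}R,\ d_{\rm eff}\|R\|\}$. Enlarging $V$ does not increase $\Delta_{\rm cov}$.*

*Proof.* (i) Put $b=\Phi^*y$, so that $\mu=(I+T)^{-1}b$. Minimizing the quadratic over $V$ gives
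$$\langle b,(I+T)^{-1}b\rangle-\langle Pb,(I+PTP)^{-1}Pb\rangle=y^\top\big[K(I+K)^{-1}-Q(I+Q)^{-1}\big]y=\Delta_{\rm mean}.$$
Moreover, $\|(I-P)\Phi^*\alpha\|_{\mathcal H}^2=\alpha^\top R\alpha$.

(ii) The matrix in (1) is $\Gamma=(I+Q)^{-1}R(I+K)^{-1}$. It satisfies $0\preceq\Gamma\preceq I$ and $\|\Gamma\|\le\|R\|$. Also $\operatorname{tr}\Gamma(I+K)=\operatorname{tr}(I+Q)^{-1}R\le\operatorname{tr}R$.

(iii) The function $\psi$ is increasing, $Q\preceq K$ has rank at most $M$, and $Q$ increases with $V$. This gives the lower bound and the monotonicity. Convexity of $\operatorname{tr}\psi$ gives
$$\Delta_{\rm cov}\le\operatorname{tr}\psi'(K)R=\operatorname{tr}K(I+K)^{-1}R,$$
which implies both upper bounds. ∎

Since $\psi(t)/t$ is increasing, part (iii) has the following consequence. If $m_1>2M$, then
$$\Delta_{\rm cov}\ge\psi(1)\,S,\qquad\text{where}\quad S=\sum_{M<j\le m_1}\lambda_j\ge\frac{m_1}{2}.\tag{S2}$$

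**Lemma S2 (Small Ball Bound).** *Let the labels be noisy. Let $B$ be a fixed matrix with $0\preceq B\preceq\theta I$ and $\operatorname{tr}B\ge G\theta$, where $\theta>0$ and $G\ge2m_1$. Then*
$$\Pr\big(\alpha^\top B\alpha\le c_2G\theta\big)\le e^{-3G},$$
*where $c_2>0$ depends only on $\sigma_0$.*

*Proof.* Let $\Pi$ project onto the eigenvectors of $K$ with eigenvalue above one. Conditionally on $g$, the vector $\zeta=B^{1/2}\alpha$ is Gaussian with covariance
$$\Sigma=\sigma_0^2B^{1/2}(I+K)^{-2}B^{1/2}\succeq\tfrac14\sigma_0^2B',\qquad B'=B^{1/2}(I-\Pi)B^{1/2}.$$
We have $0\preceq B'\preceq\theta I$ and $\operatorname{tr}B'\ge(G-m_1)\theta\ge G\theta/2$.

For a Gaussian vector with any mean, $\mathbb Ee^{-u\|\zeta\|^2}\le\det(I+2u\Sigma)^{-1/2}$. Take $\kappa=e^{16}-1$ and $u=2\kappa/(\sigma_0^2\theta)$. By concavity, $\log(1+\kappa t)\ge16t$ on $[0,1]$. Hence
$$\mathbb Ee^{-u\|\zeta\|^2}\le\det(I+\kappa B'/\theta)^{-1/2}\le e^{-4G}.$$
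Markov's inequality gives $\Pr(\|\zeta\|^2\le G/u)\le e^{-3G}$. ∎

### S1.2 Packings

Let $n(x,r)$ be the number of inputs in the open ball $B(x,r)$. A *packing* is a finite family of disjoint open balls $B(o_l,2\rho_l)$ with $0<\rho_l\le1$ and positive *weights*
$$w_l=\rho_l^{2\nu}\,n(o_l,\rho_l).$$
We call $B(o_l,\rho_l)$ the *core* of the ball. A ball is *empty* if it contains no point of $Z$.

Fix a smooth function $0\le\phi\le1$ that equals one on $B(0,1)$ and has compact support in $B(0,2)$. Put $\phi_l=\rho_l^{\nu}\phi((\cdot-o_l)/\rho_l)$.

**Lemma S3 (Bumps).** *Every packing has the following properties.*

*(i) $\|\sum_lt_l\phi_l\|_{\mathcal H}^2\le C\sum_lt_l^2$ for all coefficients $t_l$.*

*(ii) There are orthonormal $u_l\in\mathbb R^N$ such that, for every $Z$,*
$$R\succeq c_1\sum_{l\ \rm empty}w_lu_lu_l^\top.$$
*In particular, $\lambda_j$ is at least $c_1$ times the $j$th largest weight.*

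*(iii) $\operatorname{cost}(Z)\ge\sum_{l\ \rm empty}w_l$ for every $Z$.*

*Proof.* (i) Let $h=\sum_lt_l\phi_l$ and fix an integer $b>s$. For $r>0$, split $h=h_1+h_2$, where $h_1$ contains the terms with $\rho_l\le r$. By Plancherel's theorem, disjointness of the supports and scaling,
$$\int|\hat h|^2\min\{1,r|\omega|\}^{2b}\,d\omega\le C\big(\|h_1\|_{L^2}^2+r^{2b}\|\nabla^bh_2\|_{L^2}^2\big)\le C\sum_lt_l^2\rho_l^{2s}\min\{1,r/\rho_l\}^{2b}.$$
Integrate against $r^{-2s-1}dr$ over $(0,\infty)$. The integral of $\min\{1,ru\}^{2b}r^{-2s-1}$ is a finite constant times $u^{2s}$. Therefore $\int|\hat h|^2|\omega|^{2s}\le C\sum_lt_l^2$. Since $\rho_l\le1$, we also have $\|h\|_{L^2}^2\le C\sum_lt_l^2$.

(ii) The bumps of the empty balls lie in $V_Z^\perp$. By (i),
$$\sum_{l\ \rm empty}\phi_l\otimes\phi_l\preceq C(I-P).$$
Multiply by $\Phi$ on the left and $\Phi^*$ on the right. The vectors $\phi_l(X)$ are orthogonal and have squared norms at least $w_l$, so we may take $u_l=\phi_l(X)/\|\phi_l(X)\|$. The eigenvalue bound is the case $Z=\emptyset$.

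(iii) An input in the core of an empty ball has distance at least $\rho_l$ from $Z$. ∎

The next lemma finds a packing that carries the clustering cost and cannot be removed by a few points.

**Lemma S4 (Packings from Clustering).** *There is a constant $C_1$ with the following property. If $m\ge1$ and $\mathcal C(C_1m)>0$, then there are $\theta>0$ and a packing with total weight $W$ such that*
$$w_l\le\theta\ \text{ for all }l,\qquad W\ge m\theta,\qquad W\ge c\,\mathcal C(C_1m).$$

*Proof.* For $\theta>0$ and an input $x$, define
$$r(x)=r_\theta(x)=\max\{r\in(0,1]:r^{2\nu}n(x,r)\le\theta\},\qquad F(\theta)=\sum_ir_\theta(x_i)^{2\nu}.$$
The maximum exists because $n(x,\cdot)$ is left-continuous. We use three properties.

1. The function $r$ is 1-Lipschitz, because $B(x',r-|x-x'|)\subseteq B(x,r)$.
2. If $r(x)<1$, the closed ball of radius $r(x)$ around $x$ contains at least $\theta r(x)^{-2\nu}$ inputs. This follows from maximality.
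3. If $\theta\le\theta'$, then $r_\theta\le r_{\theta'}\le(\theta'/\theta)^{1/(2\nu)}r_\theta$. Hence $F$ is continuous.

*Step 1: a clustering.* Process the inputs with $r(x)<1$ in increasing order of $r(x)$. Open a centre at $x$ unless an existing centre lies within distance $4r(x)$. The resulting cost is at most $16^\nu F$.

Suppose a centre is opened at $x$. Every input $x'$ with $|x'-x|\le r(x)$ then has $r(x')\ge r(x)/2$. Otherwise $x'$ was processed earlier, and some centre already lies within $r(x)+4r(x')<3r(x)$ of $x$.

By property 2, the closed ball of radius $r(x)$ therefore contributes at least $4^{-\nu}\theta$ to $F$. These balls are disjoint for different centres, by the opening rule. Hence
$$\mathcal C(4^\nu F/\theta)\le16^\nu F.\tag{S3}$$

*Step 2: a packing.* Put $\rho(x)=r(x)/8$ and $w(x)=\rho(x)^{2\nu}n(x,\rho(x))$, so that $0<w(x)\le\theta$. Select a remaining input $o$ of largest weight. Discard every remaining input $x$ for which $B(x,2\rho(x))$ meets $B(o,2\rho(o))$, including $o$ itself. Repeat until no input remains. The selected balls form a packing.

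An input $x$ discarded with $o$ satisfies $|x-o|<(r(x)+r(o))/4$. Property 1 gives
$$\tfrac35r(o)<r(x)<\tfrac53r(o),\qquad |x-o|<r(o).$$
Cover $B(o,r(o))$ by a constant number of sets of diameter at most $r(o)/16$. If such a set contains an input $x$ discarded with $o$, it lies inside $B(x,\rho(x))$. It therefore contains at most $w(x)\rho(x)^{-2\nu}\le w(o)\rho(x)^{-2\nu}$ inputs.

It follows that the inputs discarded with $o$ contribute at most $Cw(o)$ to $F$. Summing over the selected inputs gives $W\ge c_0F$ for a constant $c_0>0$.

*Step 3: the threshold.* Set $C_1=4^\nu/c_0$. Since $\mathcal C(C_1m)>0$, the number of distinct inputs exceeds $m/c_0$. The continuous function $F(\theta)/\theta$ equals this number for small $\theta$, and it tends to zero as $\theta\to\infty$. Choose $\theta$ with $F(\theta)/\theta=m/c_0$. Then $W\ge m\theta$, and (S3) gives $\mathcal C(C_1m)\le16^\nu W/c_0$. ∎

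### S1.3 Grids

**Lemma S5 (Residual of a Grid).** *Let $X\subset[0,1]^D$ and let $m\ge1$ be an integer. There is a set $Z$ of fewer than $m$ points, not depending on $X$, such that $\operatorname{tr}R\le CNm^{1-a}$. If the inputs are regular up to resolution $\bar M\ge m$, then also $\|R\|\le CNm^{-a}$.*

*Proof.* Let $U$ be the unit cube, and let $|\cdot|_{H^s}$ denote the Sobolev–Slobodeckij seminorm. By the Bramble–Hilbert lemma [7], every $h\in H^s(U)$ has a polynomial $\pi$ of degree less than $s$ with $\|h-\pi\|_{H^s(U)}\le C|h|_{H^s(U)}$. Since $s>D/2$, the same bound holds in the supremum norm.

Let $Y\subset U$ be a tensor grid with $\lceil s\rceil+1$ nodes per axis. If $h$ vanishes on $Y$, then $|\pi|\le C|h|_{H^s(U)}$ on $Y$, and hence on $U$. Thus $\sup_U|h|\le C|h|_{H^s(U)}$.

If $m\le|Y|$, take $Z=\emptyset$ and use $\|K\|\le\operatorname{tr}K\le CN$. Otherwise, divide $U$ into $L\asymp m$ congruent cubic cells with $L|Y|<m$. Place a scaled copy of $Y$ in each cell. For $h$ vanishing on the resulting set $Z$, scaling gives
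$$\sum_{\rm cells}\ \sup_{\rm cell}|h|^2\le CL^{1-a}\sum_{\rm cells}|h|^2_{H^s({\rm cell})}\le CL^{1-a}\|h\|_{\mathcal H}^2.$$
Both claims follow from (S1). For the second, use that each cell contains at most $AN/L$ inputs. ∎

For this set $Z$, we have $d_{\rm eff}\le m+\Lambda(m)\le m+\operatorname{tr}R$. Taking $m=\lceil d_N\rceil$ shows that all inputs in the cube satisfy
$$m_1\le2d_{\rm eff}\le Cd_N.\tag{S4}$$

## S2 Theoretical Results and Proofs

### S2.1 Proof of Proposition 1

Set $C_2=9C_1$. We may assume that $\mathcal C(C_2m)>0$. Apply Lemma S4 with $9m$ in place of $m$.

Gather the balls greedily into $J$ groups, each of total weight in $[\theta,2\theta)$, leaving a remainder of weight less than $\theta$. Then $W<(2J+1)\theta$. Since $W\ge9m\theta$, we obtain $J\ge4m$ and $J\theta\ge W/3$.

For each collection of at least $J/2$ groups, apply Lemma S2 with $G=J/2$ to the matrix $B=\sum_lw_lu_lu_l^\top$, where the sum runs over the balls of the collection. A union bound shows that, with probability at least
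$$1-2^Je^{-3J/2}\ge1-e^{-m},$$
all these matrices satisfy $\alpha^\top B\alpha\ge c_2J\theta/2\ge c_2W/6$.

Any set of at most $M$ points meets at most $M\le J/2$ groups. The balls in the other groups are empty. On the event above, Lemmas S1(i) and S3(ii) therefore give
$$\operatorname{dist}_{\mathcal H}(\mu,V_Z)^2=\alpha^\top R\alpha\ge c_1c_2W/6\ge c\,\mathcal C(C_2m)$$
for all such $Z$ simultaneously. ∎

### S2.2 Proof of Theorem 1

**Part (i).** Apply Proposition 1 with $m=\max\{2M,m_1\}$, and work on its event. If $m_1\le2M$, the claim follows from (1) and Lemma S1(i).

Suppose that $m_1>2M$. By (S2), every $Z$ with $|Z|\le M$ satisfies
$$\mathrm{KL}(Z)\ge c\,\big(S+m_1+\mathcal C(C_2m_1)\big).\tag{S5}$$
We may assume that $\mathcal C(2C_1M)>0$. Take the packing of Lemma S4 for $2M$, sort its weights in decreasing order, and extend them by zeros. Then
$$\sum_{j>M}w_j\ge W-M\theta\ge W/2\ge c\,\mathcal C(2C_1M).$$

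We split this sum at $m_1$. By Lemma S3(ii),
$$\sum_{M<j\le m_1}w_j\le S/c_1,\qquad w_j\le1/c_1\quad\text{for }j>m_1.$$
A set of at most $C_2m_1$ centres meets at most that many balls. Lemma S3(iii) therefore gives
$$\sum_{j>m_1}w_j\le\mathcal C(C_2m_1)+C_2m_1/c_1.$$
Thus the right-hand side of (S5) is at least $c\,\mathcal C(2C_1M)$. Since $\mathcal C$ is nonincreasing, a single constant $C$ serves in both cases.

**Part (ii).** If $\operatorname{cost}(Z_0)=0$, then $Z$ contains all inputs and $R=0$. We may therefore assume that $\delta>0$.

Put $b=\lfloor\nu\rfloor$, so that $b<\nu<b+1$. Let $\|h\|_{\mathcal H}\le1$, and let $\pi_z$ be the Taylor polynomial of $h$ of degree $b$ at $z\in Z_0$. The corresponding Taylor remainder of $e^{it}$ is at most $C\min\{|t|^b,|t|^{b+1}\}$. With $r=|x-z|$, Fourier inversion and the Cauchy–Schwarz inequality give
$$|h(x)-\pi_z(x)|^2\le C\int\min\{(r|\omega|)^{2b},(r|\omega|)^{2b+2}\}\,|\omega|^{-2\nu-D}\,d\omega=Cr^{2\nu}.$$

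Now let $h$ vanish on $Z$. Then $|\pi_z|\le C\delta^\nu$ on the stencil at $z$. The lattice $\{\gamma\in\mathbb N_0^D:\|\gamma\|_1\le b\}$ is unisolvent for polynomials of degree at most $b$. Hence
$$|\pi_z(x)|\le C\delta^\nu(1+r/\delta)^b\le C(\delta+r)^\nu.$$
We also have $|h(x)|\le k(x,x)^{1/2}\le C$. Taking $z$ nearest to $x_i$ and using (S1), we obtain
$$R_{ii}\le C\big(\delta^{2\nu}+\min\{1,\operatorname{dist}(x_i,Z_0)\}^{2\nu}\big).$$
By the choice of $\delta$, $\operatorname{tr}R\le C\operatorname{cost}(Z_0)$. Lemma S1 gives $2\,\mathbb E\,\mathrm{KL}(Z)\le(1+\beta)\operatorname{tr}R$. ∎

### S2.3 Proofs of Corollaries 1 and 2

We first bound the clustering cost for a fixed $m$ with $1\le m\le cN$. Divide the cube into $L\asymp m$ congruent cubic cells, with $L$ large enough that any $3^Dm$ cells have total probability at most $1/4$. If $c$ is small, then $L\le N/16$.

By Hoeffding's inequality and a union bound, no such union of cells contains more than $N/2$ inputs, except with probability $2^Le^{-N/8}\le e^{-N/16}$. Each centre is at distance less than $L^{-1/D}$ from at most $3^D$ cells. On this event,
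$$\mathcal C(m)\ge\tfrac12NL^{-2\nu/D}\ge cNm^{-2\nu/D}.\tag{S6}$$

**Corollary 1.** The lower bound follows from Theorem 1(i) and (S6). The upper bound follows from Lemmas S5 and S1. ∎

**Corollary 2.** By (S4), we may apply Proposition 1 with $m=\max\{M,Cd_N\}$, where $C\ge1$. The assumptions on $M$ and $N$ allow us to use (S6) at $C_2m$. Since $Nd_N^{1-a}=d_N$, we obtain $\operatorname{dist}_{\mathcal H}(\mu,V_Z)\ge\eta$ for all $|Z|\le M$, with the stated probability.

For (i), let $v\in V_Z$ be the mean of $q$, and let $h$ be a finite combination of kernel translates. Under $p$, the variable $\langle f,h\rangle$ is Gaussian with mean $\langle\mu,h\rangle_{\mathcal H}$ and variance at most $\|h\|_{\mathcal H}^2$. The Donsker–Varadhan inequality gives
$$\mathrm{KL}(q\,\|\,p)\ge\mathbb E_q\langle f,h\rangle-\log\mathbb E_pe^{\langle f,h\rangle}\ge\langle v-\mu,h\rangle_{\mathcal H}-\tfrac12\|h\|_{\mathcal H}^2.$$
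Such $h$ are dense in $\mathcal H$. The supremum of the right-hand side is therefore $\frac12\|v-\mu\|_{\mathcal H}^2\ge\eta^2/2$.

For (ii), let $h$ be the unit vector along $(I-P)\mu$. Under the prior, $\langle f,h\rangle$ is standard normal and independent of the inducing variables. It is thus standard normal under $q_{V_Z}$. Under $p$, it is normal with mean at least $\eta$ and variance at most one. The event $\{\langle f,h\rangle>\eta/2\}$ has probability at most $e^{-\eta^2/8}$ under $q_{V_Z}$, and at least $1-e^{-\eta^2/8}$ under $p$. ∎

### S2.4 Proof of Theorem 2

Divide the cube into $L\le c\bar M$ congruent cubic cells. Their inscribed balls form a packing. By regularity, each core contains at least $cN/L$ inputs, so each weight is at least $cNL^{-a}$.

Let $\varphi_l=\rho_l^{-\nu}\phi_l$ be the bump of height one in cell $l$. Lemma S3(i) and regularity give
$$\Big\|\sum_lt_l\varphi_l\Big\|_{\mathcal H}^2\le CL^{a-1}\|t\|^2,\qquad \Big\|\sum_lt_l\varphi_l(X)\Big\|^2\le C\frac NL\|t\|^2.\tag{S7}$$
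For the upper bounds, let $R_0$ be the residual of the grid from Lemma S5 with $m=M$. It satisfies $\operatorname{tr}R_0\le CM\tau$ and $\|R_0\|\le C\tau$.

**Part (i).** Take $L\asymp M$ with $L\ge2M$. Lemma S3(ii) gives $\lambda_{2M}\ge c\tau$. Since $\psi(t)\asymp\min\{t,t^2\}$, Lemma S1(iii) yields
$$\Delta_{\rm cov}\ge M\psi(\lambda_{2M})\ge cM\min\{\tau,\tau^2\}.$$

For the upper bound, let $V$ be spanned by $\mu$ and the leading $M-1$ eigenvectors of $T$. By Lemma S1, $\Delta_{\rm mean}=0$ and $\Delta_{\rm cov}\le\sum_{j\ge M}\psi(\lambda_j)$. The matrix $K-R_0$ has rank at most $M-1$, so Weyl's inequality gives $\lambda_{j+M-1}\le\lambda_j(R_0)$. Therefore
$$\Delta_{\rm cov}\le\operatorname{tr}\psi(R_0)\le\min\{1,\|R_0\|\}\operatorname{tr}R_0\le CM\min\{\tau,\tau^2\}.$$

**Part (ii).** For each $Z$, the infimum over $y$ equals $\Delta_{\rm cov}/2$ and is attained at $y=0$. The upper bound follows from Lemma S1(iii), applied to the grid, and from (S4). If $M<d_N$, then $\tau>1$ and part (i) gives the lower bound.

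Assume that $M\ge d_N$, so that $\tau\le1$, and fix $Z$ with $|Z|\le M$. Define the self-adjoint operator of finite rank
$$\Omega=(I+T)^{-1/2}(T-PTP)(I+T)^{-1/2}.$$
Its eigenvalues $\omega_j$ are less than one, because
$$I-\Omega=(I+T)^{-1/2}(I+PTP)(I+T)^{-1/2}$$
is positive definite. This identity also gives $\log\det(I-\Omega)=\log\det(I+Q)-\log\det(I+K)$.

With respect to $V_Z\oplus V_Z^\perp$, the operator $(I+PTP)^{-1}$ is block diagonal and is the identity on $V_Z^\perp$. The first diagonal block of $T-PTP$ vanishes. Hence
$$\operatorname{tr}\big[(I-\Omega)^{-1}-I\big]=\operatorname{tr}\big[(I+PTP)^{-1}(T-PTP)\big]=\operatorname{tr}R.$$
It follows that $\Delta_{\rm cov}=\sum_j\chi(\omega_j)$, where $\chi(\omega)=\frac{\omega}{1-\omega}+\log(1-\omega)$. Since $\chi(0)=0$ and $\chi'(\omega)=\omega/(1-\omega)^2$,
$$\Delta_{\rm cov}\ge\frac18\sum_j\min\{1,\omega_j^2\}.\tag{S8}$$

We now exhibit many large singular values of $\Omega$, using bumps at two scales. Take $L_0\asymp d_N$ coarse cells, with bumps $g_j$ of height one. Subdivide them into $L\asymp M$ fine cells in total. For a suitable constant $c_3$, we can arrange that each coarse core contains at least $c_3L/L_0$ fine cells, and that $c_3L\ge4M$.

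Each point of $Z$ lies in at most one fine ball. Hence there is a set $\mathcal J$ of at least $L_0/2$ coarse cells in whose cores at least half of these fine cells have empty balls. For $j\in\mathcal J$, let $h_j$ be the sum of the corresponding fine bumps of height one. Then $h_j\in V_Z^\perp$, so $(T-PTP)h_j=Th_j$. By disjointness of the supports and regularity,
$$\langle g_i,Th_j\rangle_{\mathcal H}=0\quad(i\ne j),\qquad \langle g_j,Th_j\rangle_{\mathcal H}\ge cN/d_N.$$

Define maps $\mathbb R^{\mathcal J}\to\mathcal H$ by
$$A_1t=(I+T)^{1/2}\sum_jt_jg_j,\qquad A_2t=(I+T)^{1/2}\sum_jt_jh_j.$$
Using (S7), $d_N^{a-1}=N/d_N$ and $N\le M^a$, we obtain
$$\|A_1\|^2\le CN/d_N,\qquad \|A_2\|^2\le C\big(L^{a-1}+N/L\big)L/L_0\le CM^a/d_N.$$
The matrix $A_1^*\Omega A_2$ is diagonal, with entries at least $cN/d_N$. Therefore $\Omega$ has at least $L_0/2$ singular values that are no smaller than
$$\frac{cN/d_N}{\|A_1\|\,\|A_2\|}\ge c\sqrt\tau.$$
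By (S8), $\Delta_{\rm cov}\ge c\,d_N\tau$.

**Part (iii).** For the grid and $\|y\|^2\le N$, Lemma S1 gives
$$2\,\mathrm{KL}(Z)\le N\min\{1,C\tau\}+CM\tau.$$
Regularity implies $M\le CN$, and $M\tau=NM^{1-a}\le N$. The upper bound follows.

For the lower bound, take a number of cells $L$ between $\kappa\max\{M,d_N\}$ and $2^D\kappa\max\{M,d_N\}$, where the constant $\kappa\ge2$ is chosen below. Assign each input to a cell that contains it. Give the cells independent uniform signs $\epsilon_l$, and label each input by the sign of its cell.

Then $\mathbb E[yy^\top]\preceq(AN/L)I$. Since $y-\alpha=K(I+K)^{-1}y$, (S4) gives
$$\mathbb E\|y-\alpha\|^2\le(AN/L)\,d_{\rm eff}\le CN/\kappa.$$
Fix signs for which $\|y-\alpha\|^2\le CN/\kappa$. They do not depend on $Z$.

For any $Z$ with $|Z|\le M$, put $h=\sum_{l\ \rm empty}\epsilon_l\varphi_l\in V_Z^\perp$. At least half of the balls are empty, so $y^\top h(X)\ge cN$. Also $\|h(X)\|\le\sqrt N$. The constants so far do not depend on $\kappa$. For $\kappa$ large enough,
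$$\langle\mu,h\rangle_{\mathcal H}=\alpha^\top h(X)\ge cN-CN/\sqrt\kappa\ge cN/2.$$
By (S7), $\|h\|_{\mathcal H}^2\le CL^a$. Consequently,
$$\Delta_{\rm mean}\ge\frac{\langle\mu,h\rangle_{\mathcal H}^2}{\|h\|_{\mathcal H}^2}\ge cN^2L^{-a}\ge cN\min\{1,\tau\}.\qquad∎$$

### S2.5 Proof of Theorem 3

Let $m=\lceil M\log(eN/M)\rceil\ge M$ and $G=\max\{m,2m_1\}$. There are at most $e^m$ candidate sets $Z$. We claim that, with probability at least $1-e^{-M}$, all of them satisfy
$$\Delta_{\rm mean}\ge c_2\,\Lambda(M+G).\tag{S9}$$

We may assume that $\Lambda(M+G)>0$. By continuity, there is then a $\theta>0$ with
$$\sum_{j>M}\min\{\lambda_j,\theta\}=G\theta.$$
At most $G$ terms of this sum equal $\theta$, so $G\theta\ge\Lambda(M+G)$.

For a given $Z$, let $B$ be obtained from $R$ by truncating its eigenvalues at $\theta$. Then $B\preceq R$. Weyl's inequality gives $\lambda_j(R)\ge\lambda_{j+M}$, so $\operatorname{tr}B\ge G\theta$. Lemmas S1(i) and S2, with a union bound, prove (S9) except with probability $e^{m-3G}\le e^{-M}$.

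If $G\le4m$, then $\Lambda(M+G)\ge\Lambda(5m)$ and the theorem follows. Otherwise $G=2m_1$ and $m_1>2M$, so (S2) applies. The eigenvalues with index above $m_1$ are at most one. Hence
$$\Lambda(5m)\le\Lambda(M)\le S+(M+m_1)+\Lambda(M+G)\le4S+\Lambda(M+G).$$
By (1), (S2) and (S9), the right-hand side is at most $C\,\mathrm{KL}(Z)$, where $C$ depends only on $\sigma_0$. ∎
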